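# Private Federated Learning at the Square Root of the Output Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A server holds the mean of $n$ clipped client vectors in $\mathbb R^d$ and wants to publish a $b$-bit function of it, such as a compressed update or a small model. We prove that every such function can be evaluated with $(\epsilon,\delta)$-differential privacy at a point within $\tilde O(\sqrt b/(n\epsilon))$ of the true mean. The bound needs no assumption on the function, does not depend on $d$, and is optimal up to a power of $\log(1/\delta)$. The Gaussian and exponential mechanisms give $\sqrt d$ and $b$, respectively, in place of $\sqrt b$. With a variable-length code, the error adapts to the output length on the given instance without tuning. As a consequence, private selection among $K$ arbitrary $\ell_2$-Lipschitz scores costs $\sqrt{\log K}$ rather than $\log K$.

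## 1 Introduction

In federated learning (FL) with differential privacy (DP), clients clip their updates to Euclidean norm $G$, the updates are securely aggregated, and noise is added to the result. With $n$ clients in $d$ dimensions, the noise has norm about $G\sqrt d/(n\epsilon)$. Yet the object that is eventually published often takes far fewer than $d$ bits to write down.

Ullah, Choquette-Choo, Kairouz and Oh (2023), building on Chen et al. (2022), showed how to tune the compression rate to the instance. For a nearly $k$-sparse mean, one of their protocols uses $\tilde O(k)$ communication, and the privacy term in its error is $\tilde O(G\sqrt k/(n\epsilon))$. In this example, privacy costs the square root of the description length.

That guarantee concerns one structure, sparsity, and one loss, the $\ell_2$ error of the mean. Ullah et al. report that this loss can be a poor guide to downstream accuracy, and they ask for procedures that improve on it. This leads to the following question:

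> *Is the price of privacy always the square root of the number of bits released, whatever the compression scheme and the downstream task?*

To pose it precisely, let $f$ be any map from $\mathbb R^d$ to $b$-bit strings. An algorithm has **backward error** $\alpha$ if it outputs $f(x)$ for some $x$ within distance $\alpha$ of the empirical mean. Any guarantee for $f$ that tolerates an input perturbation of size $\alpha$ then holds for the private output.

**Standard approaches.** Three familiar methods fall short.

1. **Add noise, then compress.** The backward error is $\tilde O(G\sqrt d/(n\epsilon))$. No post-processing of the Gaussian mechanism removes the polynomial dependence on $d$, even when $b=1$ (Proposition 5).
2. **Use the exponential mechanism.** Scoring each output by the distance to its preimage gives $O(Gb/(n\epsilon))$.
3. **Reduce the dimension.** If $f$ returns the nearest of $2^b$ points, a random projection to $O(b)$ dimensions preserves the relevant distances. For general $f$, the preimages are arbitrary subsets of $\mathbb R^d$, and distances to them are not preserved.

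To our knowledge, the best previous bound for general $f$ is therefore $\tilde O(G\min\{\sqrt d,b\}/(n\epsilon))$.

**Our theoretical results.** We answer the question affirmatively. Every $f$ can be released with backward error
$$
O\!\left(\frac{G\sqrt b\,\log^{3/4}(1/\delta)}{n\epsilon}\right),
$$
where $b$ can be taken to be the code length of $f$'s output on the given instance (Theorem 2). The dependence on $b$, $n$ and $\epsilon$ is optimal (Theorem 4).

It follows that one can privately choose among all messages of all lengths, for any Lipschitz downstream loss, and compete with the best choice (Corollary 3). The theorem holds for any statistic of bounded $\ell_2$ sensitivity, so it also covers the compression of a trained model (Corollary 7). For counting queries, we prove the same square-root law under a weaker stability notion (Theorem 6).

**Our techniques.** Gaussian noise changes a *linear* score by a dimension-free amount. A nonlinear score can be affected by all $d$ coordinates of the noise. We therefore replace each score by a tangent plane and run the exponential mechanism on the tangent planes at a noisy input.

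The points of tangency must depend on the data, which threatens privacy. We linearize each candidate's score at the conditional mean of the noisy input *given that this candidate wins*. Moving a point of tangency then perturbs the score by a centered linear function of a strongly log-concave random vector. Such a perturbation is small regardless of the dimension and the number of candidates. One contraction estimate shows both that this circular definition has a unique solution and that the mechanism is private.

**Related work.** The exponential mechanism is due to McSherry and Talwar (2007). Distance-based scores underlie the inverse sensitivity mechanism (Asi and Duchi, 2020) and reductions from privacy to robustness (Asi et al., 2023; Hopkins et al., 2023). Their cost is linear in the logarithm of the number of outputs. Packing arguments show that this is necessary when $\delta=0$ (Hardt and Talwar, 2010).

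Square-root bounds are known under structural assumptions. Projection mechanisms obtain them for Euclidean error (Nikolov et al., 2013; Błasiok et al., 2019). Gopi et al. (2022) obtain them for convex losses with a regularized exponential mechanism, also using strong log-concavity. Chen et al. (2023) study a different link between compression and privacy, in which subsampling by clients amplifies privacy. Naor and Ren (2025) prove $\sqrt{\log K}$ bounds for random partitions of $K$ *points* in $L_p$, whereas our problem involves $K$ arbitrary *sets*.

Our fixed-point condition is modeled on the centroid condition in quantization (Lloyd, 1982; Rose, 1998). Bounds on the conditional mean of a Gaussian given a short message are standard in communication-constrained estimation (Barnes et al., 2020).

**Organization.** Section 3 presents the mechanism, its guarantees and the lower bounds. Section 4 applies it to federated optimization. The appendices contain the proofs.

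## 2 Preliminaries

Two datasets are neighbors if they differ in one client's data.

**Definition ($(\epsilon,\delta)$-DP).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

**The statistic.** Norms are Euclidean unless marked otherwise. The server holds $\theta=\theta(D)\in\mathbb R^d$, where $\|\theta(D)-\theta(D')\|\le\Delta$ for neighbors. The main example is the mean $\hat\mu=\frac1n\sum_i z_i$ of vectors with $\|z_i\|\le G$, for which $\Delta=2G/n$. The server sees $\theta$, for example through secure aggregation, and DP is required of what it publishes.

**Code lengths.** Outputs lie in a finite set $\mathcal J$. Each $j\in\mathcal J$ has a public length $\ell_j\ge0$, with $\sum_j e^{-\ell_j}\le1$. For a prefix-free code, $\ell_j$ is $\ln 2$ times the number of bits. Taking $\ell_j=\ln|\mathcal J|$ for all $j$ is always allowed.

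**Parameters.** Throughout, $0<\epsilon\le1$. In the upper bounds, $0<\delta\le1/e$ and
$$
q=\ln\frac e\delta\ge2,\qquad \sigma=\frac{4\sqrt q\,\Delta}{\epsilon},\qquad a=\frac1{8\sqrt q},\qquad R=\sigma\sqrt{\frac8a}=\frac{32\,q^{3/4}\Delta}{\epsilon}.
$$

## 3 Instance-Adaptive Private Release

### 3.1 The centroid mechanism

We begin with smooth scores. Let $\psi_j:\mathbb R^d\to\mathbb R$, for $j\in\mathcal J$, be public and twice continuously differentiable, with
$$
\|\nabla^2\psi_j(x)\|_{\rm op}\le a/\sigma^2\quad\text{for all }x. \tag{1}
$$
They need not be convex or Lipschitz. Given points $c=(c_j)_{j\in\mathcal J}$ in $\mathbb R^d$, define
$$
A_j(u)=\psi_j(c_j)+\langle\nabla\psi_j(c_j),u-c_j\rangle+2\ell_j,
\qquad
s_j(u;c)=\frac{e^{-A_j(u)}}{\sum_k e^{-A_k(u)}} .
$$

> **Algorithm 1: Centroid mechanism**
>
> **Require:** statistic $\theta$, scores $\psi_j$, lengths $\ell_j$.
>
> 1. With expectations over $U\sim\mathcal N(\theta,\sigma^2I)$, find $c$ such that
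> $$c_j=\frac{\mathbb E[U\,s_j(U;c)]}{\mathbb E[s_j(U;c)]}\quad\text{for all }j. \tag{2}$$
> 2. Draw $U\sim\mathcal N(\theta,\sigma^2I)$.
> 3. Output $J=j$ with probability $s_j(U;c)$.

Equation (2) says that $c_j=\mathbb E[U\mid J=j]$. The centroids depend on the data and are not released.

### 3.2 Theoretical analysis

**Theorem 1.** *Under (1), equation (2) has exactly one solution for every $\theta$, and Algorithm 1 is $(\epsilon,\delta)$-DP. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
\psi_J(c_J)+\frac{\|c_J-\theta\|^2}{4\sigma^2}+\ell_J\;\le\;\min_i\{\psi_i(c_J)+2\ell_i\}+\ln\frac1\beta . \tag{3}
$$

Thus the output is nearly optimal at a point near $\theta$. Choosing $\psi_j$ to be a smoothed squared distance to the preimage of $j$ gives our main result.

**Theorem 2.** *For every function $f:\mathbb R^d\to\mathcal J$, there is an $(\epsilon,\delta)$-DP algorithm with the following property. For every dataset and every $\beta\in(0,1)$, with probability at least $1-\beta$, its output is $J=f(x)$ for some $x$ satisfying*
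$$
\frac{\|x-\theta\|^2}{R^2}+\ell_J\;\le\;2\ell_{f(\theta)}+\ln\frac e\beta .
$$
*In particular, if $\theta=\hat\mu$ and $|\mathcal J|\le2^b$, equal lengths give*
$$
\|x-\hat\mu\|\le\frac{64\,G\,\ln^{3/4}(e/\delta)}{n\epsilon}\sqrt{b\ln2+\ln(e/\beta)} .
$$

Both theorems are proved in Appendix A. No target length is supplied to the algorithm. On instances where $f$ has a short output, the error is small and the private output is also short.

**Autotuning for a downstream loss.** Let $L_j(x)$ be the loss of publishing $j$ when the statistic is $x$.

**Corollary 3.** *Let every $L_j$ be $1$-Lipschitz, and fix $\beta\in(0,1)$. Each of the following guarantees is achieved with probability at least $1-\beta$ by an $(\epsilon,\delta)$-DP algorithm.*

1. *With $K=|\mathcal J|$,*
$$L_J(\theta)\le\min_jL_j(\theta)+2R\sqrt{\ln(eK/\beta)}.$$
2. *If the losses are nonnegative, $\eta>0$, and $\mathrm{pen}_j=\frac{2R}{\eta}\sqrt{2\ell_j+\ln(e/\beta)}$, then*
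$$
L_J(\theta)+\mathrm{pen}_J\le(1+\eta)\min_j\{L_j(\theta)+\mathrm{pen}_j\}.
$$

For example, let $j$ index quantized sparse vectors $v_j$ of all sparsities, and let $L_j(x)=\|x-v_j\|$. Part 2 then recovers the tail-norm error rate of Ullah et al., up to logarithms, for all $k$ at once. That special case also follows from Gaussian noise and thresholding.

The corollary applies equally to losses $\|B_j(x-v_j)\|$, where $\|B_j\|_{\rm op}\le1$ and the directions that matter differ between candidates. It also applies to spectral objectives. Choosing $k$ of a graph's $N$ vertices to delete, so as to minimize the largest adjacency eigenvalue, incurs additive error $\tilde O(\sqrt{k\log N}/\epsilon)$ under edge privacy. The exponential mechanism gives $O(k\log N/\epsilon)$.

**The square root is optimal.** The next bound holds for all private algorithms, including those that see the individual client vectors.

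**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds. Let $b\ge700$, $d\ge b/7$, $n\ge\sqrt b/\epsilon$ and $\delta\le\epsilon/(30\sqrt b)$. There is a function $f$ with at most $2^b$ values for which no $(\epsilon,\delta)$-DP algorithm has backward error $c_0G\sqrt b/(n\epsilon)$ with probability $0.95$ on every dataset.*

**Post-processing Gaussian noise is not enough.** If the centroids were public constants, Algorithm 1 would be a function of $U$ alone. No such algorithm is dimension-free.

**Proposition 5.** *Let $r=\sigma d^{1/4}/4$ and $f(x)=\mathbf 1\{\|x\|>r\}$. No randomized function of $U\sim\mathcal N(\theta,\sigma^2I)$ has backward error less than $r$ with probability $2/3$ for all $\|\theta\|\le2r$.*

Both lower bounds are proved in Appendix B.

### 3.3 Beyond Euclidean clipping

For $d$ counting queries, $z_i\in\{-1,1\}^d$ and the natural norm is $\ell_\infty$. Here we obtain the square-root law for the squared Hellinger distance $\mathsf H^2(P,Q)=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$. Stability in this distance is weaker than DP with negligible $\delta$.

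**Theorem 6.** *Let $z_i\in\{-1,1\}^d$, and let $f$ have at most $2^b$ values, with $b\ge1$. There is an algorithm whose output laws satisfy $\mathsf H^2\le\epsilon^2$ on all neighboring datasets and whose output satisfies, on every dataset,*
$$
\mathbb E\,\mathrm{dist}_\infty\big(\hat\mu,f^{-1}(J)\big)^2=O\!\left(\frac{b\log(2d)}{n^2\epsilon^2}\right).
$$

The proof, in Appendix C, does not use Algorithm 1.

## 4 Federated Optimization/Learning

A common pipeline trains a large model and then prunes, quantizes or distills it. Suppose that only the final, small model is published. Theorem 2 makes the release private at a cost set by the size of that model.

Let the client losses $F(w;z)$ be convex, $G$-Lipschitz and $H$-smooth in $w\in\mathbb R^d$. For $\lambda>0$, put
$$
F_D(w)=\frac1n\sum_iF(w;z_i)+\frac\lambda2\|w\|^2.
$$

**Corollary 7.** *Let $f$ be any public procedure mapping models to $b$-bit strings, with $b\ge1$. There is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-\beta$, outputs $f(w)$ for a model $w$ satisfying*
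$$
F_D(w)-\min F_D=O\!\left(\frac{(H+\lambda)\,G^2\,(b+\ln(1/\beta))\,\ln^{3/2}(e/\delta)}{\lambda^2n^2\epsilon^2}\right).
$$

Up to logarithms, output perturbation (Chaudhuri et al., 2011) with Gaussian noise gives this guarantee with $d$ in place of $b$. The distance-based exponential mechanism gives it with $b^2$.

## 5 Conclusion and Discussion

For statistics of bounded Euclidean sensitivity, the cost of privacy is the square root of the output length, and one algorithm attains it at every length. The rate found by Ullah et al. for sparse means is an instance of this law.

The result is information-theoretic. Algorithm 1 maintains a centroid for every possible output, and we give no efficient implementation. It also requires a server trusted with the aggregate, and it does not reduce what clients upload.

Two mathematical questions remain. The first is whether $\log^{3/4}(1/\delta)$ can be improved to $\log^{1/2}(1/\delta)$. The second is whether Theorem 6 holds under $(\epsilon,\delta)$-DP with negligible $\delta$.

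## A Proofs of Upper Bounds

### A.1 Useful lemmas

We use the following case of the inequality of Brascamp and Lieb (1976). If $X$ has density proportional to $e^{-V}$ on $\mathbb R^d$, with $V$ smooth and $\nabla^2V\succeq I$, then $\mathrm{Cov}(X)\preceq I$. We call such an $X$ *strongly log-concave*. For a real random variable $Y$, write $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$.

**Lemma 8.** *If $X$ is strongly log-concave and $q\ge2$, then $\|\langle w,X-\mathbb EX\rangle\|_{L^q}\le\sqrt q\,\|w\|$ for every $w$.*

*Proof.* Take $\|w\|=1$, and put $Y=\langle w,X-\mathbb EX\rangle$ and $\Lambda(t)=\ln\mathbb Ee^{tY}$. Then $\Lambda''(t)$ is the variance of $Y$ under an exponential tilt of the law of $X$. The tilt is again strongly log-concave, so $\Lambda''\le1$. As $\Lambda(0)=\Lambda'(0)=0$, we get $\Lambda(t)\le t^2/2$.

For $t>0$ we have $|y|^q\le(q/(et))^q(e^{ty}+e^{-ty})$. Taking $t=\sqrt q$ gives $\mathbb E|Y|^q\le2(q/e)^{q/2}\le q^{q/2}$. ∎

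The next lemma is a variant of the regularization of Lasry and Lions (1986).

**Lemma 9.** *For every nonempty $S\subseteq\mathbb R^d$, there is a smooth function $h$ with $\|\nabla^2h\|_{\rm op}\le2$ and*
$$
\tfrac12\,\mathrm{dist}(x,S)^2-1\le h(x)\le\mathrm{dist}(x,S)^2+1\quad\text{for all }x.
$$

*Proof.* Let $g=\mathrm{dist}(\cdot,S)^2$. The function $g(x)-\|x\|^2=\inf_{y\in S}(\|y\|^2-2\langle x,y\rangle)$ is concave. Define
$$
h_0(x)=\inf_V\mathbb E\big[g(x+V)+\|V\|^2\big],
$$
where $V$ ranges over finitely supported random vectors with mean zero. Taking $V=0$ gives $h_0\le g$. The inequality $g(x)\le2g(x+V)+2\|V\|^2$ gives $h_0\ge g/2$.

We can write
$$
h_0(x)+\|x\|^2=\inf_{W:\ \mathbb EW=x}\mathbb E\big[g(W)+\|W\|^2\big],
$$
which is convex in $x$, because feasible laws of $W$ can be mixed. We can also write
$$
h_0(x)-\|x\|^2=\inf_V\mathbb E\big[g(x+V)-\|x+V\|^2+2\|V\|^2\big],
$$
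which is an infimum of concave functions and hence concave.

Now set $h(x)=\mathbb Eh_0(x+Z)$, where $Z$ has mean zero and a smooth density supported in the unit ball. Then $h$ is smooth, $h+\|\cdot\|^2$ is convex, and $h-\|\cdot\|^2$ is concave. This gives the Hessian bound. Jensen's inequality applied to $h_0\pm\|\cdot\|^2$ gives $|h-h_0|\le\mathbb E\|Z\|^2\le1$. ∎

### A.2 Proof of Theorem 1

Rescale $\mathbb R^d$ so that $\sigma=1$. Neighboring statistics then differ by at most $\epsilon/(4\sqrt q)$. Put $\phi_j=\psi_j+2\ell_j$. Then $\|\nabla^2\phi_j\|_{\rm op}\le a\le1/8$, and $A_j$ is the tangent plane of $\phi_j$ at $c_j$.

Let $\gamma_\theta$ be the density of $\mathcal N(\theta,I)$. For arbitrary $(\theta,c)$, let $(U,J)$ have joint density
$$
m(u,j)=\gamma_\theta(u)\,s_j(u;c).
$$
Write $p_j=\Pr[J=j]>0$. Let $\nu_j$ be the law of $U$ given $J=j$, and let $\mathbb E_j$ denote expectation under $\nu_j$. Define $T_j(\theta,c)=\mathbb E_jU$, so that (2) reads $c=T(\theta,c)$.

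The function $\ln s_j=-A_j-\ln\sum_ke^{-A_k}$ is concave in $u$, because the $A_k$ are affine. Hence **every $\nu_j$ is strongly log-concave**.

**Step 1: the contraction estimate.** Move $(\theta,c)$ in a direction $(\dot\theta,\dot c)$. In the derivative of $A_j(u)$, the two terms $\pm\langle\nabla\phi_j(c_j),\dot c_j\rangle$ cancel, leaving
$$
\zeta_j(u)=\langle\nabla^2\phi_j(c_j)\,\dot c_j,\;u-c_j\rangle .
$$
The derivative of $\ln m(u,j)$ is therefore
$$
\xi(u,j)=\langle\dot\theta,u-\theta\rangle-\zeta_j(u)+\sum_ks_k(u;c)\,\zeta_k(u). \tag{4}
$$
This grows at most linearly in $u$, locally uniformly in the parameters, and $m\le\gamma_\theta$. We may thus differentiate under the integral. The map $T$ is continuously differentiable, with directional derivative
$$
\dot T_j=\mathbb E_j\big[(U-\mathbb E_jU)\,\xi(U,j)\big].
$$

For a tuple of vectors $v=(v_j)$, define the norm $|v|_q=(\sum_jp_j\|v_j\|^q)^{1/q}$.

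**Lemma 10.** *If $c=T(\theta,c)$, then for every direction $(\dot\theta,\dot c)$,*
$$
|\dot T|_q\;\le\;\|\xi(U,J)\|_{L^q}\;\le\;\sqrt q\,\|\dot\theta\|+\tfrac14|\dot c|_q .
$$

*Proof.* The covariance of $\nu_j$ is at most $I$. So for a unit vector $w$, Cauchy–Schwarz gives
$$
\langle w,\dot T_j\rangle\le\big(\mathbb E_j\,\xi(U,j)^2\big)^{1/2}\le\big(\mathbb E_j|\xi(U,j)|^q\big)^{1/q}.
$$
Maximize over $w$, raise to the power $q$, and average with weights $p_j$. This proves the first inequality.

For the second, we bound the three terms of (4). Since $U\sim\mathcal N(\theta,I)$, the first has $L^q$ norm at most $\sqrt q\,\|\dot\theta\|$ by Lemma 8.

At a fixed point, $c_j$ is the mean of $\nu_j$. Lemma 8 applied to $\nu_j$ therefore gives $\mathbb E_j|\zeta_j(U)|^q\le(a\sqrt q\,\|\dot c_j\|)^q$. Hence
$$
\|\zeta_J(U)\|_{L^q}\le a\sqrt q\,|\dot c|_q=\tfrac18|\dot c|_q .
$$
The third term equals $\mathbb E[\zeta_J(U)\mid U]$, so it obeys the same bound by Jensen's inequality. ∎

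**Step 2: existence and uniqueness.** Taking $\dot\theta=0$ in Lemma 10 shows that $I-\partial_cT$ is invertible at every fixed point.

Fixed points also lie in a bounded set. Gaussian integration by parts gives
$$
T_j-\theta=\mathbb E_j\nabla_u\ln s_j(U;c)=-\nabla\phi_j(c_j)+\mathbb E_j\sum_ks_k(U;c)\nabla\phi_k(c_k).
$$
Let $\Gamma=\max_k\|\nabla\phi_k(\theta)\|$. At a fixed point, $\rho=\max_k\|c_k-\theta\|$ satisfies $\rho\le2(\Gamma+a\rho)$. Thus $\rho\le4\Gamma$.

Fix $\theta$, and replace every $\phi_j$ by $\tau\phi_j$ for $\tau\in[0,1]$. The map $T$ is continuously differentiable in $(\tau,c)$. Both the invertibility and the bound $\rho\le4\Gamma$ hold for every $\tau$.

For each $\tau_0$, the fixed points are isolated and form a compact set, so there are finitely many. By the implicit function theorem, a small neighborhood of each contains exactly one fixed point for every $\tau$ near $\tau_0$. By compactness, there are no others when $\tau$ is close enough to $\tau_0$. The number of fixed points is therefore constant on $[0,1]$.

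At $\tau=0$ we have $T_j\equiv\theta$, so this number is one. Hence (2) has a unique solution $c(\theta)$. Uniqueness and the implicit function theorem show that $c(\theta)$ is continuously differentiable in $\theta$.

**Step 3: privacy.** Let $\theta_t$, for $t\in[0,1]$, traverse the segment between two neighboring statistics at constant speed. Then $\|\dot\theta\|\le\epsilon/(4\sqrt q)$. Along the path $(\theta_t,c(\theta_t))$ we have $\dot c=\dot T$. Lemma 10 gives
$$
\|\xi\|_{L^q}\le\tfrac\epsilon4+\tfrac14|\dot T|_q\le\tfrac\epsilon4+\tfrac14\|\xi\|_{L^q},
$$
so $\|\xi\|_{L^q}\le\epsilon/3$.

Fix $E\subseteq\mathcal J$, and let $P(t)$ be the probability that $J\in E$ on input $\theta_t$. By Hölder's inequality,
$$
|P'(t)|=\big|\mathbb E[\mathbf 1\{J\in E\}\,\xi]\big|\le\tfrac\epsilon3\,P(t)^{1-1/q}.
$$
Whenever $P(t)\ge e^{-q}$, the right side is at most $\frac e3\epsilon P(t)\le\epsilon P(t)$. It follows that $t\mapsto\ln\max\{P(t),e^{-q}\}$ is $\epsilon$-Lipschitz. Therefore
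$$
P(0)\le e^\epsilon\max\{P(1),e^{-q}\}\le e^\epsilon P(1)+e^{1-q}=e^\epsilon P(1)+\delta .
$$

**Step 4: accuracy.** Work at the fixed point, and define
$$
\kappa_j=\mathrm{KL}(\nu_j\|\gamma_\theta)=\mathbb E_j\ln s_j-\ln p_j.
$$
We have $s_j\le1$ and $0\le\mathrm{KL}(\nu_j\|\gamma_{c_j})=\kappa_j-\frac12\|c_j-\theta\|^2$. Thus
$$
\tfrac12\|c_j-\theta\|^2\le\kappa_j\le-\ln p_j. \tag{5}
$$

Fix $i,j\in\mathcal J$. Take $\mathbb E_j$ of the identity $-\ln s_j=A_j-A_i-\ln s_i$. Since $A_i$ and $A_j$ are affine and $\mathbb E_jU=c_j$, we obtain
$$
-\ln p_j=\kappa_j+\phi_j(c_j)-A_i(c_j)-\mathbb E_j\ln s_i. \tag{6}
$$
Taylor's theorem and (5) give
$$
A_i(c_j)\le\phi_i(c_j)+\tfrac a2\|c_i-c_j\|^2\le\phi_i(c_j)+2a(\kappa_i+\kappa_j). \tag{7}
$$

Next, $0\le\mathrm{KL}(\nu_j\|\nu_i)=\kappa_j-\mathbb E_j\ln s_i+\ln p_i$. Together with (5), this shows that $-\mathbb E_j\ln s_i\ge\kappa_i-\kappa_j$. The left side is also nonnegative, and $2a\le1$, so
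$$
-\mathbb E_j\ln s_i\ge2a(\kappa_i-\kappa_j). \tag{8}
$$
Substituting (7) and (8) into (6) cancels $\kappa_i$:
$$
-\ln p_j\ge(1-4a)\kappa_j+\phi_j(c_j)-\phi_i(c_j)\ge\tfrac14\|c_j-\theta\|^2+\phi_j(c_j)-\phi_i(c_j).
$$

This holds for every $i$. Since $\phi_j=\psi_j+2\ell_j$, any $j$ that violates (3) has $p_j\le\beta e^{-\ell_j}$. Summing over such $j$ bounds the failure probability by $\beta$. ∎

### A.3 Proof of Theorem 2

Again take $\sigma=1$, so that $R^2=8/a$. Discard outputs with empty preimage. Let $d_j$ be the distance to $f^{-1}(j)$, and let $h_j$ be the function that Lemma 9 provides for this set. Run Algorithm 1 with $\psi_j=\frac a2h_j$. These scores satisfy (1), so the algorithm is $(\epsilon,\delta)$-DP.

Let $i=f(\theta)$, so that $d_i(c_J)\le\|c_J-\theta\|$. On the event (3),
$$
\tfrac a4d_J(c_J)^2-\tfrac a2+\tfrac14\|c_J-\theta\|^2+\ell_J\le\tfrac a2\|c_J-\theta\|^2+\tfrac a2+2\ell_i+\ln\tfrac1\beta .
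$$
Now $\frac14-\frac a2\ge\frac a4$, and $d_J(\theta)^2\le2d_J(c_J)^2+2\|c_J-\theta\|^2$. Hence
$$
\tfrac a8d_J(\theta)^2+\ell_J\le2\ell_i+\ln\tfrac1\beta+a<2\ell_i+\ln\tfrac e\beta .
$$
The last inequality is strict, so some $x\in f^{-1}(J)$ satisfies the claimed bound. The special case follows by taking $\ell_j=b\ln2$ and $\Delta=2G/n$. ∎

### A.4 Proofs of Corollaries 3 and 7

*Corollary 3.* For part 2, apply Theorem 2 to $f(x)=\arg\min_j\{L_j(x)+\mathrm{pen}_j\}$, with ties broken in a fixed order. Let $i=f(\theta)$. If $J=f(x)$, the Lipschitz property gives
$$
L_J(\theta)+\mathrm{pen}_J\le L_i(\theta)+\mathrm{pen}_i+2\|x-\theta\| .
$$
With probability at least $1-\beta$, there is such an $x$ with $2\|x-\theta\|\le\eta\,\mathrm{pen}_i$. Since $L_i\ge0$, the claim follows. For part 1, use the same inequality with zero penalties and $\ell_j=\ln K$. ∎

*Corollary 7.* Let $\theta(D)=\arg\min F_D$. For neighbors $D,D'$, write $\theta'=\theta(D')$. Strong convexity gives
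$$
\lambda\|\theta(D)-\theta'\|\le\|\nabla F_D(\theta')\|=\|\nabla F_D(\theta')-\nabla F_{D'}(\theta')\|\le2G/n .
$$
Apply Theorem 2 with $\Delta=2G/(\lambda n)$, and use $F_D(w)-\min F_D\le\frac{H+\lambda}2\|w-\theta(D)\|^2$. ∎

## B Proofs of Lower Bounds

### B.1 Proof of Theorem 4

We use the fingerprinting method (Bun et al., 2014, 2017). Set
$$
m=\lfloor b/7\rfloor,\qquad N=\lfloor\sqrt m/10\rfloor\ge1,\qquad r=\lfloor1/\epsilon\rfloor,\qquad\tau=GNr/n.
$$
Then $Nr\le n$ and $\tau=\Omega(G\sqrt b/(n\epsilon))$.

View $\mathbb R^m$ as a subspace of $\mathbb R^d$. Its unit ball contains a $\frac1{50}$-net of size at most $101^m\le2^b$. Let $f(x)$ be a net point nearest to $x/\tau$. Suppose that an $(\epsilon,\delta)$-DP algorithm has backward error $\tau/50$ with probability $0.95$ on every dataset.

Draw $p$ uniformly from $[-1,1]^m$. Given $p$, draw independent $y_1,\dots,y_N\in\{-1,1\}^m$, each with independent coordinates and mean $p$. Give the vector $Gy_i/\sqrt m$ to $r$ clients for each $i$, and give zero to the remaining clients. Then $\hat\mu=\tau\bar y/\sqrt m$, where $\bar y$ is the average of the $y_i$.

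Let $M$ be $\sqrt m$ times the net point that is output, so that $\|M\|\le\sqrt m$. On success, the triangle inequality gives $\|M-\bar y\|\le\frac3{50}\sqrt m$. In all cases, $\|M-\bar y\|\le2\sqrt m$. Thus $\mathbb E\|M-\bar y\|\le\sqrt m/6$, and
$$
\mathbb E\langle M,p\rangle\ge\mathbb E\|p\|^2-m/6=m/6 .
$$

Differentiating the likelihood gives
$$
(1-p_k^2)\,\frac{\partial}{\partial p_k}\mathbb E[M_k\mid p]=\mathbb E\Big[M_k\sum_i(y_{ik}-p_k)\,\Big|\,p\Big].
$$
Integrate by parts in $p_k$ and sum over $k$ to obtain
$$
\sum_{i=1}^N\mathbb E\langle M,y_i-p\rangle=2\,\mathbb E\langle M,p\rangle\ge m/3. \tag{9}
$$

By group privacy, $M$ is $(1,\delta')$-DP in the $y_i$, with $\delta'=er\delta\le0.1/\sqrt m$. Let $M'$ be the output when $y_i$ is replaced by a fresh sample given $p$. Conditional on $p$, $M'$ is independent of $y_i$, so $\mathbb E\langle M',y_i-p\rangle^2\le m$. Also, $|\langle M,y_i-p\rangle|\le2m$. Integrating the DP inequality over thresholds in $[0,2m]$ yields
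$$
\mathbb E\langle M,y_i-p\rangle\le e\sqrt m+2m\delta'<3\sqrt m .
$$
The left side of (9) is therefore less than $3N\sqrt m\le0.3m$, a contradiction. ∎

### B.2 Proof of Proposition 5

This is the classical second-moment bound for Gaussian detection (Ingster and Suslina, 2003). The algorithm must output $0$ at $\theta=0$, and $1$ whenever $\|\theta\|=2r$, each with probability at least $2/3$.

Let $t=d^{-1/4}/2$, and let $\theta,\theta'$ be independent and uniform on $\{\pm\sigma t\}^d$. Then $\|\theta\|=2r$. The $\chi^2$-divergence of the resulting Gaussian mixture from $\mathcal N(0,\sigma^2I)$ is
$$
\mathbb Ee^{\langle\theta,\theta'\rangle/\sigma^2}-1=\cosh(t^2)^d-1\le e^{1/32}-1<0.04 .
$$
The total variation distance is thus below $0.1$. The algorithm requires it to be at least $1/3$. ∎

## C Proof of Theorem 6

The proof combines duality in the style of Ball (1992) with the entropy-increment argument of Benjamini et al. (2015). We use the following theorem of Naor et al. (2006). For $p\ge2$, every stationary reversible Markov chain $(D_t)$ on a finite set, and every map $g$ into $\ell_p$,
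$$
\mathbb E\|g(D_t)-g(D_0)\|_p^2\le16(p-1)\,t\;\mathbb E\|g(D_1)-g(D_0)\|_p^2. \tag{10}
$$

Let $K\le2^b$ be the size of the range of $f$. Set
$$
p=\max\{2,\ln d\},\qquad\tau=\Big\lceil\frac{4\ln K+8}{\epsilon^2}\Big\rceil,\qquad\alpha^2=\frac{128e^2p\tau}{n^2}.
$$

**Duality.** An algorithm is a family $(Q_D)$ of distributions on the range of $f$. These families form a compact convex set. We need finitely many continuous convex functions to be at most one:

- $\mathsf H^2(Q_D,Q_{D'})/\epsilon^2$, for each neighboring pair;
- $\mathbb E_{J\sim Q_D}\mathrm{dist}_\infty(\hat\mu(D),f^{-1}(J))^2/\alpha^2$, for each dataset.

By the minimax theorem, it suffices to fix a probability distribution $\omega$ on these constraints and find a family for which their $\omega$-average is at most one.

**The construction.** Draw a constraint from $\omega$. If it is a neighboring pair, let $(D_0,D_1)$ be that pair in random order. If it is a dataset $D$, let $D_0=D_1=D$. This symmetric law defines a stationary reversible chain on its support.

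Let $Y_t=f(\hat\mu(D_t))$, and let $P^t_D$ be the law of $Y_t$ given $D_0=D$. Put
$$
Q_D=\frac1\tau\sum_{t=1}^\tau P_D^t,\qquad Q_D^-=\frac1\tau\sum_{t=1}^{\tau}P_D^{t-1}.
$$
Outside the support of the chain, define $Q_D$ arbitrarily.

**Pair constraints.** Let $H_t$ be the conditional entropy of $Y_t$ given $D_0$, in nats. The Markov property and stationarity give
$$
\mathbb E\,\mathrm{KL}\big(P_{D_1}^{t-1}\,\|\,P_{D_0}^t\big)=H_t-H_{t-1}.
$$
These increments sum to at most $\ln K$. Since $\mathsf H^2$ is jointly convex and at most $\mathrm{KL}$, we get $\mathbb E\,\mathsf H^2(Q^-_{D_1},Q_{D_0})\le(\ln K)/\tau$. Moreover, $\mathsf H^2(Q_D,Q_D^-)\le\|Q_D-Q_D^-\|_1\le2/\tau$. The triangle inequality for $\mathsf H$ now gives
$$
\mathbb E\,\mathsf H^2(Q_{D_0},Q_{D_1})\le\frac{2\ln K+4}{\tau}\le\frac{\epsilon^2}2 .
$$
The pair constraints thus contribute at most $1/2$ to the $\omega$-average.

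**Dataset constraints.** One step of the chain moves $\hat\mu$ by at most $2d^{1/p}/n\le2e/n$ in $\ell_p$. By (10), for $t\le\tau$,
$$
\mathbb E\,\mathrm{dist}_\infty\big(\hat\mu(D_0),f^{-1}(Y_t)\big)^2\le\mathbb E\|\hat\mu(D_t)-\hat\mu(D_0)\|_p^2\le\frac{64e^2p\tau}{n^2}=\frac{\alpha^2}2 .
$$
The weight that $\omega$ gives to the constraint of a dataset is at most that dataset's stationary probability. These constraints therefore also contribute at most $1/2$, which completes the proof. ∎
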